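# MaxiMin Active Learning Is Nearly Label-Optimal for Overparameterized Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MaxiMin criterion requests the label of the example that is hardest to fit even under its more favorable label. Karzand and Nowak showed that it performs binary search in one dimension, and asked how it behaves with support vector machines (SVMs). We answer this question for noiseless labels and log-concave features with a polynomially decaying spectrum, when there are at least as many features as examples. Without any tuning, MaxiMin recovers exactly the SVM of the fully labeled pool. The number of labels it uses is optimal up to logarithmic factors and does not depend on the number of features. For a target of smoothness $s$, it reaches test error about $n^{-s}$ with $n$ labels, whereas passive learning cannot beat $n^{-s/(1+s)}$.

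## 1 Introduction

A model with more parameters than training examples can fit every labeling of them. This is a difficulty for active learning, because the labels seen so far never imply the label of another example. Any savings must come from the learner's preference for functions of small norm.

Karzand and Nowak [1] turned this preference into a selection rule. Their MaxiMin criterion fits each unlabeled example with both labels, records the smaller of the two norms, and selects the example for which this value is largest. They proved that it recovers a piecewise constant labeling of $N$ points on a line with $O(\log N)$ labels per piece. Their evidence for label savings in higher dimensions was experimental. They left open the behavior of the criterion with kernel SVMs, and its computational cost. With an SVM the criterion is the MaxMin Margin heuristic of Tong and Koller [2], for which we know of no published label complexity guarantee.

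Existing theory mostly concerns other algorithms. Margin-based methods are nearly optimal for isotropic log-concave data, but their cost grows with the dimension [3]. A noise-tolerant version [4] can be run on the leading coordinates, provided one knows how many to keep. Algorithms based on confidence intervals have guarantees for rich model classes under stochastic label models [5, 6]. Raj and Bach [7] prove convergence of randomized uncertainty sampling under a margin assumption. In high dimensions, replica calculations predict that data selection can improve scaling laws [8], yet sampling near the decision boundary can also be worse than passive learning [9].

This paper analyzes MaxiMin, maximized over the whole pool, in the overparameterized linear model commonly used to study interpolation (see, e.g., [10]). We prove the following.

- MaxiMin finds exactly the SVM that all $N$ labels would produce, and hence labels the whole pool correctly. For a target of smoothness $s$ it uses about $N^{1/(1+s)}$ labels.
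- Up to logarithmic factors, no algorithm can label the pool with fewer queries, and none can attain a smaller test error even from all $N$ labels.
- Bisection has a high-dimensional counterpart. Whatever labels are returned, the norm doubles within about as many queries as the current effective dimension, until the resolution of the pool is reached.
- The same guarantees hold for a closed-form score that needs one SVM fit and one matrix inversion per query.

## 2 The MaxiMin Criterion with Margin Constraints

### 2.1 The pool and the model class

Let $\mu$ be a log-concave distribution on $\mathbb R^d$ with mean zero and identity covariance. The pool $\mathcal U=\{u_1,\dots,u_N\}$ consists of independent draws from $\mu$, and $d\ge N$. Given $1=\lambda_1\ge\dots\ge\lambda_d>0$, the learner uses the kernel
$$K(x,x')=\sum_i\lambda_ix_ix_i'.$$
Equivalently, it fits a linear classifier to centered log-concave features whose covariance has eigenvalues $\lambda_i$.

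We identify a vector $v$ with the function $v(x)=\langle v,x\rangle$. Its *data-based norm* and its *function norm* are given by
$$|v|^2=\mathbb E\,v(x)^2=\sum_iv_i^2,\qquad \|v\|^2=\sum_iv_i^2/\lambda_i .$$
The second is the RKHS norm of $K$, with inner product $\langle\cdot,\cdot\rangle_{\mathcal H}$. Angles, orthogonality and volumes always refer to the first. We write $R_k=\lambda_k^{-1/2}$ and $\ell=\lceil\log_2N\rceil$, and $P_k$ denotes the projection onto the first $k$ coordinates.

The label of $x$ is $y_x=\operatorname{sign}f^*(x)$ for a fixed unknown $f^*$ with $|f^*|=1$. The test error of $f$ is $\operatorname{err}(f)=\mu\{x:\operatorname{sign}f(x)\ne y_x\}$.

### 2.2 Minimum norm classifier

The hard-margin SVM of a nonempty labeled set $\mathcal L$ is
$$f_{\mathcal L}=\arg\min\{\|g\|:\ y\,g(u)\ge1\text{ for all }(u,y)\in\mathcal L\}.$$
The pool is almost surely linearly independent, so every labeling is feasible. We write $f_{\mathcal U}$ for the SVM of the whole pool with its true labels.

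Let $f=f_{\mathcal L}$. The optimality conditions give a probability vector $\alpha$, supported on labeled points with $y_uf(u)=1$, such that
$$\sum_u\alpha_uy_u\,v(u)=\frac{\langle f,v\rangle_{\mathcal H}}{\|f\|^2}\qquad\text{for all }v.\tag{1}$$
The points with $\alpha_u>0$ are the support vectors.

### 2.3 The exact score and a closed-form score

The function norm score of [1], with margin constraints in place of interpolation, is
$$\mathsf{score}(u)=\min_{y\in\{-1,+1\}}\|f_{\mathcal L\cup\{(u,y)\}}\|.$$
It requires two fits per candidate, so we also consider
$$\widehat{\mathsf{score}}(u)=\frac{(1-|f(u)|)_+^2}{p(u)},\qquad p(u)=K(u,u)-\mathbf a_u^T(\mathbf K+\mathbf D)^{-1}\mathbf a_u .$$
Here $\mathbf K$ is the kernel matrix of the support vectors and $\mathbf a_u$ lists their kernel values with $u$. The matrix $\mathbf D$ is diagonal, with $\mathbf D_{zz}=\ell^2/(|\mathcal L|\,\|f\|^2\alpha_z^2)$. This is a regularized form of the expression derived in [1] for interpolation.

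**Proposition 1.** *Let $g$ satisfy the constraints of $\mathcal L$. Write $h=g-f$ and $\|g\|^2=(1+\Delta)\|f\|^2$. Then*
$$\Delta=\frac{\|h\|^2}{\|f\|^2}+2\sum_z\alpha_z|h(z)|.\tag{2}$$
*Moreover, for every $u$,*
$$\mathsf{score}(u)^2-\|f\|^2\ \ge\ \min\Big\{\frac{\ell^2\|f\|^2}{|\mathcal L|},\ \widehat{\mathsf{score}}(u)\Big\}.\tag{3}$$

*Proof.* Every support vector has $y_zh(z)\ge0$, so (2) follows by expanding $\|f+h\|^2$ and using (1). By the Woodbury identity,
$$p(u)=\max\{v(u)^2:Q(v)\le1\},\qquad Q(v)=\|v\|^2+\frac{|\mathcal L|\,\|f\|^2}{\ell^2}\sum_z\alpha_z^2v(z)^2.\tag{4}$$
Let $g$ attain $\mathsf{score}(u)$, and suppose that $\Delta\le\ell^2/|\mathcal L|$. By (2), $\sum_z\alpha_z^2h(z)^2\le\Delta\sum_z\alpha_z|h(z)|$, and so $Q(h)\le\Delta\|f\|^2$. Since $|h(u)|\ge(1-|f(u)|)_+$, (4) gives (3). ∎

The algorithm first labels $u_1$. It then repeatedly labels the unlabeled example with the largest score. Ties go to the smallest $|f(u)|$, and then to the smallest index. (In [1] ties are broken at random.) We write $f_t$ for the SVM after $t$ labels.

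Either score exceeds its least possible value exactly when $|f(u)|<1$. If the pool has no such point, we say that *the margin is empty*. This is the stopping condition of Schohn and Cohn [11].

## 3 MaxiMin Active Learning with Overparameterized SVMs

### 3.1 Spectrum and target

The difficulty of the target is described by its *profile*
$$\omega(k)=\Big(\sum_i(f_i^*)^2\min\{1,\lambda_k/\lambda_i\}\Big)^{1/2}.$$
It is nonincreasing, with $\omega(1)=1$. Directly from the definition,
$$|f^*-P_kf^*|\le\omega(k),\qquad \|P_kf^*\|\le R_k\,\omega(k),\qquad \omega(k)\le|f^*-g|+\|g\|/R_k\ \text{ for all }g.\tag{5}$$
We assume that there are constants $b\ge a>1$, $s>1/2$ and $C_0$ such that, for $1\le j\le k\le d$,
$$C_0^{-1}(k/j)^a\le\lambda_j/\lambda_k\le C_0(k/j)^b,\tag{S}$$
$$\omega(k)\le C_0(j/k)^s\,\omega(j).\tag{T}$$
If $\|f^*\|\le B$, then $1/R_k\le\omega(k)\le B/R_k$. So (S) implies (T), with $s=a/2$ and a constant depending on $B$, for every target of bounded norm. Condition (T) also admits rougher targets, whose norm diverges with $d$.

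Throughout, $c$ and $C$ denote positive constants that depend only on $a,b,s,C_0$, and $N$ is sufficiently large in terms of these. **We write $A\lesssim B$ for $A\le\ell^CB$.** No constant depends on $d$.

### 3.2 Label complexity

The main message is easiest to state for power laws.

**Corollary 1.** *Let $\lambda_i\asymp i^{-a}$ with $a>1$. Suppose either that $\|f^*\|=O(1)$ and $s=a/2$, or that $(f^*_i)^2\asymp i^{-1-2s}$ with $1/2<s<a/2$. With probability at least $1-N^{-c}$, after*
$$n\lesssim N^{1/(1+s)}$$
*labels, MaxiMin classifies all $N$ examples correctly and has test error $\lesssim N^{-s/(1+s)}$.*

In both cases $\omega(k)\asymp k^{-s}$, so the corollary follows from the next theorem. Define the *critical dimension*
$$k_N=\min\{k:\ k\ge N\omega(k)\}.$$
Since $1/R_k\le\omega(k)\le C_0k^{-s}$, we have $N^c\le k_N\le CN^{1/(1+s)}$.

**Theorem 1.** *Assume (S) and (T), and run MaxiMin with either score. With probability at least $1-N^{-c}$, the following statements hold.*

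1. *There is $T\lesssim k_N$ such that $f_t=f_{\mathcal U}$ for all $t\ge T$.*
2. *Whenever the margin is empty, and in particular for all $t\ge T$, we have $\operatorname{err}(f_t)\lesssim k_N/N$.*

The algorithm is not given the spectrum, the profile or $k_N$. By the second statement, it can also recognize when it has reached this accuracy. The proof is in Appendix C.

### 3.3 Bisection in high dimensions

In the one-dimensional analysis of [1], each query halves an interval between opposite labels, so the norm grows geometrically. In general, the perceptron-type argument used for margin coresets [12] shows only that querying a point with $|f(u)|\le1/2$ adds $1/(4K(u,u))$ to $\|f\|^2$. For the bounded-norm targets of Corollary 1, that argument needs about $N^{2a/(a+2)}$ queries to reach the final norm, which is no saving when $a\ge2$. We show that MaxiMin retains geometric growth.

Define the *effective dimension* $k(f)$ as the least integer $k\in[\ell^{24},N]$ with $R_k\ge\|f\|$, or as $N$ if there is none.

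**Theorem 2.** *Assume (S). With probability at least $1-C/N$, the following holds simultaneously for every nonempty subset $\mathcal L$ of the pool and every labeling of it. Let $f=f_{\mathcal L}$ and $k=k(f)$. If*
$$k\,(1+|f|)\le N/\ell^{24},\tag{6}$$
*then some unlabeled $u\in\mathcal U$ satisfies $|f(u)|\le1/2$ and*
$$\mathsf{score}(u)^2-\|f\|^2\gtrsim\frac{\|f\|^2}{k},\qquad \widehat{\mathsf{score}}(u)\gtrsim\frac{\|f\|^2}{k}.$$

The margin of $f$ has probability of order $1/(1+|f|)$. So (6) asks only that the margin be wide enough to hold somewhat more than $k$ pool points.

The proof studies the directions in which the classifier can move cheaply,
$$\mathcal S=\Big\{v:\ \|v\|\le R_k,\ \ \sum_u\alpha_u|v(u)|\le1\Big\}.$$
By (2), a small relative increase $\Delta$ of the squared norm moves the classifier within $f+\sqrt\Delta\,\mathcal S$. An example near the decision boundary therefore has a high score if every function in $\mathcal S$ is small on it.

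The set $\mathcal S$ can be very long in some directions, because the selected examples need not resemble a random sample. The next proposition shows that the size of the pool limits this effect. Write $\operatorname{vol}(v_1,\dots,v_r)$ for the $r$-dimensional volume of the parallelepiped spanned by the $v_i$.

**Proposition 2.** *Assume (S). There is $\Lambda=\ell^{C}$ such that, with probability at least $1-C/N$, for every labeled subset, every $1\le r\le\ell$ and all $v_1,\dots,v_r\in\mathcal S$,*
$$\operatorname{vol}(v_1,\dots,v_r)\le\Lambda^rN/k .$$

This is where overparameterization helps. The weights $\alpha$ must be spread over nearly $k$ examples, while the long directions of $\mathcal S$ are described by many fewer coordinates. The examples therefore cannot all be nearly orthogonal to those directions by accident. Both results are proved in Appendix B.

### 3.4 Lower bounds

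The guarantees cannot be improved near any admissible target, except for logarithmic factors.

**Theorem 3.** *Assume (S) and (T), and let $C\le k\le d$. There is a finite set $\mathcal W$ of unit vectors, each with profile within a factor $3$ of $\omega$, with the following property. If the target is uniform on $\mathcal W$, then every learner succeeds with probability at most $1/2$ at each of these tasks:*

1. *reaching error $c\,\omega(k)$ with at most $ck$ label queries, at arbitrary inputs;*
2. *labeling the whole pool correctly with at most $ck$ queries, if $k<k_N$;*
3. *reaching error $c\,\omega(k)$ from at most $ck/\big(\omega(k)\log^2(1/\omega(k))\big)$ independent labeled examples.*

Part 2 with $k=k_N-1$ matches the label bound of Theorem 1. Part 3 with $k=\ell^3k_N$ shows that even all $N$ labels leave an error $\gtrsim k_N/N$. In the setting of Corollary 1, the optimal number of labels for error $\epsilon$ is thus $\epsilon^{-1/s}$ for active learning and $\epsilon^{-1-1/s}$ for passive learning, up to logarithms. MaxiMin attains the first using a pool whose size is the second. The proof, a standard packing argument in the manner of [13], is in Appendix D.

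## 4 Conclusion and Future Work

In the model studied here, MaxiMin reproduces the fully supervised SVM from a nearly minimal number of labels. It adapts to the spectrum and to the target, and a closed-form score removes the need to refit for every candidate.

Several questions remain. The labels are noiseless, and the logarithmic exponents are large. We do not bound the error of the early iterates. Condition (S) excludes flat and exponentially decaying spectra, for which our proof of Proposition 2 fails. Log-concavity excludes the feature maps of nonlinear kernels on low-dimensional inputs. It would also be interesting to analyze the data-based score of [1] in this model.

## References

[1] M. Karzand and R. D. Nowak. MaxiMin active learning in overparameterized model classes. arXiv:1905.12782, 2019.

[2] S. Tong and D. Koller. Support vector machine active learning with applications to text classification. *JMLR*, 2001.

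[3] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. *COLT*, 2013.

[4] P. Awasthi, M.-F. Balcan and P. Long. The power of localization for efficiently learning linear separators with noise. *J. ACM*, 2017.

[5] Z. Wang, P. Awasthi, C. Dann, A. Sekhari and C. Gentile. Neural active learning with performance guarantees. *NeurIPS*, 2021.

[6] C. Gentile, Z. Wang and T. Zhang. Fast rates in pool-based batch active learning. *JMLR*, 2024.

[7] A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. *ICML*, 2022.

[8] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. Morcos. Beyond neural scaling laws: beating power law scaling via data pruning. *NeurIPS*, 2022.

[9] A. Ţifrea, J. Clarysse and F. Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. *ICML*, 2023.

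[10] P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

[11] G. Schohn and D. Cohn. Less is more: active learning with support vector machines. *ICML*, 2000.

[12] S. Har-Peled, D. Roth and D. Zimak. Maximum margin coresets for active and noise tolerant learning. *IJCAI*, 2007.

[13] S. Kulkarni, S. Mitter and J. Tsitsiklis. Active learning using arbitrary binary valued queries. *Machine Learning*, 1993.

[14] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[15] R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constructive Approximation*, 2011.

[16] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

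[17] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

## Appendix A. Uniform properties of the pool

We use two facts about isotropic log-concave distributions [14, Lemma 5.7 and Theorem 5.14].

**(F1)** For all $v$ and $t>0$, $\mu\{x:|v(x)|>t|v|\}\le e^{1-t}$.

**(F2)** The marginal of $\mu$ on any $r$-dimensional subspace has a density that is at most $2^{8r}r^{r/2}$ everywhere, and at least $2^{-8r}$ on the centered ball of radius $1/9$.

Let $v,v'$ be unit vectors at distance $\delta\le1/2$. Then
$$c\,\delta\le\mu\{\operatorname{sign}v\ne\operatorname{sign}v'\}\le C\delta\log(1/\delta).\tag{7}$$
The lower bound follows from (F2) with $r=2$. For the upper bound, a disagreement requires $|v(x)|\le t\delta$ or $|(v-v')(x)|>t\delta$, and we take $t=\log(1/\delta)$.

Put $\nu_k(v)=|v|+\|v\|/R_k$. The first lemma is a weighted and cruder form of the restricted isometry estimates of [15].

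**Lemma 1.** *With probability at least $1-C/N$, the following hold for every $k\le N$.*

*(a) For every set $S$ of at most $k$ pool points and every $v$,*
$$\sum_{u\in S}v(u)^2\le\ell^9k\,\nu_k(v)^2.$$

*(b) If $\beta\in\mathbb R^{\mathcal U}$ has at most $k/\ell^{19}$ nonzero entries, then*
$$\ell^{-1}\sqrt k\,|\beta|\le\Big|P_k\sum_u\beta_uu\Big|\le\ell^5\sqrt k\,|\beta|.$$

*Proof.* Let $M_k=\operatorname{diag}(\min\{1,\lambda_i/\lambda_k\})$, and let $M$ be $M_k$ or $P_k$. By (S), $\operatorname{tr}M\le Ck$.

**Step 1: diagonal terms.** By (F1) and Minkowski's inequality, the $L^q$ norm of $\langle x,Mx\rangle$ is at most $Cq^2k$. We apply Markov's inequality with $q=4\ell$. By (F2), a given block of $\ell$ coordinates has Euclidean norm below a small constant with probability at most $N^{-3}$. A union bound gives, for all pool points and all $k\le N$,
$$\langle u,Mu\rangle\le C\ell^2k,\qquad |P_ku|^2\ge c\lfloor k/\ell\rfloor .$$

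**Step 2: off-diagonal terms.** Fix a nonempty set $J$ of pool indices, a signed sum $Y=\sum_{i\in J}\pm u_i$, and $j\le|J|$. By independence and (F1), the probability that $j$ points outside $J$ satisfy
$$|\langle MY,u\rangle|>\ell^2|MY|\,|J|/j$$
is at most $N^je^{j-\ell^2|J|}$. The sum of these probabilities over $j$, $J$, the signs and $M$ is $o(1/N)$. Outside this event, every index set $I$ disjoint from $J$ with $|I|\ge|J|$ satisfies
$$\sum_{i\in I}|\langle MY,u_i\rangle|\le\ell^2|MY|\sum_{j\le|I|}\frac{|I|}{j}\le C\ell^3|I|\,|MY|.\tag{8}$$

Fix $m\le k$. Let $A$ be the maximum of $|M^{1/2}\sum_u\beta_uu|$ over unit vectors $\beta$ with at most $m$ nonzero entries. If $|J|\le m$, then $|MY|\le A\sqrt{|J|}$.

Call a vector *flat* if its nonzero entries have equal absolute value. By (8), flat unit vectors $\beta,\beta'$ with disjoint supports of size at most $m$ satisfy
$$\Big|\Big\langle\sum_u\beta_uu,\ M\sum_u\beta'_uu\Big\rangle\Big|\le C\ell^3\sqrt m\,A.$$
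Slicing by level sets writes any $\beta$ as a combination of flat unit vectors supported inside its support. The total weight is at most $\sum_j\beta_{(j)}/\sqrt j\le C\sqrt\ell\,|\beta|$, where $\beta_{(j)}$ is the $j$th largest absolute entry.

The off-diagonal part of a quadratic form is four times the average of the bilinear form between a uniformly random subset and its complement. Hence, for unit $\beta$ with at most $m$ nonzero entries,
$$\Big|\sum_{u\ne u'}\beta_u\beta_{u'}\langle u,Mu'\rangle\Big|\le C\ell^4\sqrt m\,A.\tag{9}$$

**Step 3: conclusion.** We obtain $A^2\le C\ell^2k+C\ell^4\sqrt m\,A$, so $A^2\le C\ell^8k$. This gives the upper bound in (b). It also gives (a) by duality, since $|M_k^{-1/2}v|\le\nu_k(v)$. If $1\le m\le k/\ell^{19}$ and $M=P_k$, then (9) is at most $Ck\ell^{-3/2}$, while the diagonal part is at least $ck/\ell$. This gives the lower bound in (b). ∎

For a tuple $\mathbf g=(g_1,\dots,g_r)$, define the box
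$$B(\mathbf g,t)=\{x:\ |g_i(x)|\le t\text{ for all }i\}.$$

**Lemma 2.** *With probability at least $1-C/N$, for all $j\le N$, all $r\le\ell$ and all tuples with $\|g_i\|\le R_j/\ell^6$,*
$$\tfrac12N\mu\big(B(\mathbf g,\tfrac12)\big)-\ell^3j\ \le\ |\mathcal U\cap B(\mathbf g,1)|\ \le\ 2N\mu\big(B(\mathbf g,2)\big)+\ell^3j .$$

*Proof.* Take a maximal $\ell^{-6}$-separated subset, in the norm $|\cdot|$, of $\{v:v=P_jv,\ \|v\|\le R_j/\ell^6\}$. This net has at most $(3R_j)^j\le e^{Cj\ell}$ elements.

Since $|g-P_jg|\le\|g\|/R_j$, each admissible $g$ has a net point $g'$ with $\nu_j(g-g')\le4\ell^{-6}$. The set where $|(g-g')(x)|>1/4$ has measure at most $N^{-2}$ by (F1). By Lemma 1(a), it contains fewer than $j$ pool points.

By Chernoff's bound, a fixed set $E$ contains between $N\mu(E)/2-z$ and $2N\mu(E)+z$ pool points, except with probability $2e^{-z}$. Apply this with $z=\ell^3j/2$ to $B(\mathbf g',3/4)$ and $B(\mathbf g',5/4)$, for the at most $e^{Cj\ell^2}$ tuples of net points and for all $j$. Passing from $\mathbf g'$ to $\mathbf g$ costs $1/4$ in the width, at most $rj$ in each count, and at most $r/N^2$ in each measure. ∎

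## Appendix B. Growth of the norm

This appendix is deterministic. We assume the conclusions of Lemmas 1 and 2.

### B.1 The volume bound (Proof of Proposition 2)

If $k=\ell^{24}$, every $v\in\mathcal S$ has $|v|\le R_k\le\ell^C$, and the claim is immediate. Suppose that $k>\ell^{24}$. Then
$$\|f\|>R_{k-1}\ge cR_k.\tag{10}$$

**Step 1: the weights are spread out.** Let $z=\sum_u\alpha_uy_uu$. Applying (1) to unit vectors in the first $k$ coordinates gives $|P_kz|\le R_k/\|f\|\le C$.

Put $m=\lfloor k/(2\ell^{19})\rfloor$. As in [16], sort the weights in decreasing order and divide them into blocks $S_1,S_2,\dots$ of size $m$. Let $\tau$ be the total weight outside $S_1$. Then
$$|\alpha_{S_1\cup S_2}|\ge\frac{1-\tau}{\sqrt m},\qquad \sum_{i\ge3}|\alpha_{S_i}|\le\frac{\tau}{\sqrt m}.$$
Lemma 1(b) now yields
$$C\ge|P_kz|\ge\sqrt{k/m}\,\Big(\frac{1-\tau}{\ell}-\ell^5\tau\Big).$$
Since $k/m\ge\ell^{19}$, this forces $\tau\ge\ell^{-7}$. So every set of weight greater than $1-\ell^{-7}$ contains more than $m$ pool points.

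**Step 2: they lie in a box.** Put $j=\lfloor k/\ell^{24}\rfloor$ and $\rho=\ell^9R_k/R_j$. By (S), $\rho\le\ell^C$. Let $g_i=v_i/\rho$, so that $\|g_i\|\le R_j/\ell^6$.

By Markov's inequality, the weight outside $B(\mathbf g,1)$ is at most $r/\rho<\ell^{-7}$. Step 1 and Lemma 2 give
$$m<2N\mu(B(\mathbf g,2))+\ell^3j,$$
and $\ell^3j\le m/2$. We may assume that the $v_i$ are linearly independent. Then (F2) gives
$$\mu(B(\mathbf g,2))\le\frac{2^{8r}r^{r/2}(4\rho)^r}{\operatorname{vol}(v_1,\dots,v_r)}\le\frac{(\ell\rho)^r}{\operatorname{vol}(v_1,\dots,v_r)}.$$
Therefore $\operatorname{vol}(v_1,\dots,v_r)\le4N(\ell\rho)^r/m\le\Lambda^rN/k$ for a suitable $\Lambda=\ell^C$. ∎

### B.2 An example with a high score (Proof of Theorem 2)

By (6), $k<N$. Hence $\|f\|\le R_k$ and $f\in\mathcal S$.

**Step 1: the long directions.** We use a maximal volume selection, as for barycentric spanners [17]. Choose $0\le r\le\ell$ and $v_1,\dots,v_r\in\mathcal S$ to maximize
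$$\operatorname{vol}(v_1,\dots,v_r)/(2\Lambda)^r,$$
where the empty tuple has volume $1$. For $r=\ell$ this ratio is below $1$ by Proposition 2, so the maximizer has $r<\ell$.

Write any $v\in\mathcal S$ as $\sum_i\beta_iv_i+v'$, with $v'$ orthogonal to the $v_i$. Appending $v$ to the tuple cannot increase the ratio, so $|v'|\le2\Lambda$. Replacing $v_i$ by $v$ multiplies the volume by at least $|\beta_i|$, so $|\beta_i|\le1$. It follows that $\|v'\|\le\ell R_k$ and $\nu_k(v')\lesssim1$. By Lemma 1(a), every pool point satisfies
$$\max_{v\in\mathcal S}|v(u)|\le\sum_{i=1}^r|v_i(u)|+\ell^C\sqrt k.\tag{11}$$

**Step 2: a box of large measure.** Put $\Gamma=\ell^{30}\Lambda^2$, $g_0=2f$ and $g_i=v_i/\Gamma$ for $1\le i\le r$. We claim that every $I\subseteq\{0,\dots,r\}$ satisfies
$$\ell^{6|I|}\operatorname{vol}(g_i:i\in I)\le\frac{N}{\ell^{17}k}.\tag{12}$$
For $I=\varnothing$ and $I=\{0\}$ this follows from (6). Suppose that $I$ contains $p\ge1$ nonzero indices. Since $f\in\mathcal S$, Proposition 2 bounds the left side by
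$$2\ell^6\Lambda\,(\ell^6\Lambda/\Gamma)^p\,N/k\le2\ell^{-18}N/k,$$
which proves (12).

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with columns $g_0,\dots,g_r$. There are at most $\ell$ of them, and
$$\sum_ig_i(x)^2=\sum_i\sigma_i^2\,\xi_i(x)^2$$
for orthonormal vectors $\xi_i$. Suppose that exactly $q$ singular values exceed $\ell^{-3}$. Consider the events
$$E_1=\{|\xi_i(x)|\le\ell^{-4}/\sigma_i\text{ for all }i\le q\},\qquad E_2=\{|\xi_i(x)|\le\ell^2\text{ for all }i>q\}.$$
On $E_1\cap E_2$ the sum of squares is at most $1/\ell$, so $x\in B(\mathbf g,1/2)$.

The $q$-dimensional rectangle defining $E_1$ lies in the ball of radius $1/9$. So (F2) gives $\mu(E_1)\ge\ell^{-5q}/(\sigma_1\cdots\sigma_q)$. By the Cauchy–Binet formula,
$$(\sigma_1\cdots\sigma_q)^2\le\sum_{|I|=q}\operatorname{vol}(g_i:i\in I)^2,$$
and this sum has at most $\ell^q$ terms. With (12) we get $\mu(E_1)\ge\ell^{17}k/N$. By (F1), $E_2$ fails with probability at most $N^{-2}$. Thus
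$$\mu\big(B(\mathbf g,\tfrac12)\big)\ge\ell^{17}k/N-N^{-2}.$$

**Step 3: the box meets the pool.** Put $j=\ell^{13}k$, which is at most $N$ by (6). By (S), $\|g_i\|\le2R_k\le R_j/\ell^6$. Lemma 2 shows that $B(\mathbf g,1)$ contains at least $\ell^{17}k/2-1-\ell^{16}k>0$ pool points.

Let $u$ be one of them. Then $|f(u)|\le1/2$, so $u$ is unlabeled. By (11),
$$\max_{v\in\mathcal S}|v(u)|\lesssim\sqrt k.\tag{13}$$

**Step 4: its scores.** Let $g=f+h$ attain $\mathsf{score}(u)$, with $\|g\|^2=(1+\Delta)\|f\|^2$. Then $|h(u)|\ge1/2$. If $\Delta\le1$, then (2) shows that $h/\sqrt\Delta\in\mathcal S$, and (13) gives $\Delta\gtrsim1/k$. If $\Delta>1$, the same bound is trivial.

For the closed-form score, suppose that $Q(v)\le1$. By the Cauchy–Schwarz inequality, $\sum_z\alpha_z|v(z)|\le\ell/\|f\|$, so $\|f\|\,v/\ell\in\mathcal S$. Now (4) and (13) give $p(u)\lesssim k/\|f\|^2$, as required. ∎

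## Appendix C. Label complexity (Proof of Theorem 1)

Write $f_t=\gamma_tf^*+e_t$, with $e_t$ orthogonal to $f^*$. Call time $t$ *coarse* if $f_t$ satisfies (6), and *fine* otherwise. The two kinds of times may alternate.

**Step 1: further events.** Put $\eta=\frac12\big(1-\frac{3}{2(1+s)}\big)$, which is positive because $s>1/2$. With probability at least $1-N^{-c}$, the conclusions of Lemmas 1 and 2 hold, and so do the following:
$$|(f^*-P_kf^*)(u)|\le\ell^2\omega(k)\quad\text{for all }k\le N\text{ and }u\in\mathcal U,\tag{14}$$
$$|f^*(u_1)|\ge N^{-\eta},\tag{15}$$
$$|e_t(u)|\le\ell^2|e_t|\quad\text{for all }t\text{ and all }u\text{ unlabeled at time }t.\tag{16}$$
The first follows from (5) and (F1), and the second from (F2).

For (16), fix $i\ge2$ and run the algorithm on the pool without $u_i$, keeping the same value of $\ell$. This run is independent of $u_i$. It agrees with the actual run for as long as $u_i$ is unlabeled, because deleting a point that is not selected changes no selection. So (F1) and a union bound over at most $N^2$ pairs $(i,t)$ give (16).

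**Step 2: the effective dimension stays small.** Fix $t$ and put $f=f_t$ and $k=k(f)$. We show that
$$k\lesssim k_N.\tag{17}$$
We may assume that $k>\ell^{24}$. By (1), (5) and (10),
$$\sum_u\alpha_uy_u(P_kf^*)(u)\le\|P_kf^*\|/\|f\|\le C\omega(k).$$
Since $y_uf^*(u)\ge0$, (14) gives $|(P_kf^*)(u)|\le y_u(P_kf^*)(u)+2\ell^2\omega(k)$. Hence
$$v^*:=\frac{P_kf^*}{\ell^3\omega(k)}\in\mathcal S.$$
Also $|P_kf^*|\ge1-\omega(k)\ge1/2$. Proposition 2 with $r=1$ therefore gives $k\lesssim N\omega(k)$. If $k\ge k_N$, then $N\omega(k)\le N\omega(k_N)\le k_N$, which proves (17).

In particular $k<N$, so $\|f\|\le R_k$ and $f\in\mathcal S$ at every time.

**Step 3: the classifier is accurate at fine times.** Let $t$ be fine, and drop the subscript $t$. Since $k\lesssim N^{1/(1+s)}$, the failure of (6) gives
$$|f|\gtrsim N/k\gtrsim N/k_N.$$
Because $|f|\le R_k\le Ck^{b/2}$, we also have $k\ge N^c$.

Let $\theta$ be the distance from $f^*$ to the line spanned by $f$, so that $|e|=\theta|f|$. Proposition 2 with $r=2$ gives
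$$|f|\,\frac{\theta-\omega(k)}{\ell^3\omega(k)}\le\operatorname{vol}(f,v^*)\le\Lambda^2N/k.$$
Hence $\theta\lesssim\omega(k)$. By (T), there is an integer $j\le k$ with $j\gtrsim k$ and $\omega(j)\ge2\theta$.

Apply the last inequality of (5) at $j$, with $g$ the projection of $f^*$ onto the line spanned by $f$. This gives
$$\omega(j)\le\theta+\frac{R_k}{R_j|f|}.$$
By (S), $R_k/R_j\lesssim1$, so $\omega(j)\lesssim1/|f|$. Both $\theta$ and $\omega(k)$ are at most $\omega(j)$, and therefore
$$|e|\lesssim1,\qquad |f|\,\omega(k)\lesssim1,\qquad |\gamma|\gtrsim N/k_N.\tag{18}$$

It remains to find the sign of $\gamma$. By (5) and (18), $\nu_k(f-\gamma P_kf^*)\lesssim1$. Lemma 1(a) and (14) then give $|e(u_1)|\lesssim\sqrt{k_N}$. Suppose that $\gamma<0$. Since $f$ classifies $u_1$ correctly, $|\gamma f^*(u_1)|\le|e(u_1)|$. Thus
$$|f^*(u_1)|\lesssim k_N^{3/2}/N\le CN^{-2\eta},$$
which contradicts (15). So $\gamma>0$, and (7) and (18) give $\operatorname{err}(f)\lesssim k_N/N$.

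By Theorem 2, the margin is nonempty at every coarse time. This proves the second statement for every time at which the margin is empty.

**Step 4: there are few fine times before convergence.** Let $t$ be fine, with $f=f_t\ne f_{\mathcal U}$. Some unlabeled $u'$ has $y_{u'}f(u')<1$, since otherwise $f$ would solve the full problem. As $\gamma>0$, (16) gives $y_{u'}f(u')\ge-\ell^2|e|$. So $|f(u')|\le1+\ell^2|e|$.

Let $u$ be the example selected at this time. If the margin is nonempty, then $|f(u)|<1$. Otherwise all scores tie, and $|f(u)|\le|f(u')|$. In both cases (16) and (18) give
$$|f^*(u)|\le\frac{1+2\ell^2|e|}{\gamma}\le\frac{\ell^Ck_N}{N}.$$
Thus $u$ lies in a fixed slab around the true decision boundary. By (F2) and Chernoff's bound, this slab contains $\lesssim k_N$ pool points, except with probability $1/N$. No example is selected twice, so there are $\lesssim k_N$ such times.

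**Step 5: there are few coarse times.** Let $T=\ell^{C'}k_N$ for a large integer constant $C'$. Note that $T<N$. At a coarse time $t\le T$, Theorem 2 and (17) show that, whichever label is returned,
$$\|f_{t+1}\|^2\ge(1+\ell^2/T)\,\|f_t\|^2.$$
For the closed-form score this also uses (3).

The norm never decreases. It is at most $R_N\le N^C$ by Step 2. It is at least $\ell^{-5}$, by Lemma 1(a) with $k=1$ applied to $u_1$. So there are at most $CT/\ell<T/2$ coarse times up to $T$.

If $C'$ is large enough, Step 4 accounts for fewer than $T/2$ times as well. Hence $f_t=f_{\mathcal U}$ for some $t\le T$. This function satisfies every constraint of the pool, so its margin is empty and further labels do not change it. ∎

## Appendix D. Lower bounds (Proof of Theorem 3)

The vectors in the first $k$ coordinates that are orthogonal to $f^*$ form a space of dimension at least $k-1$. Its sphere of radius $\omega(k)/2$ contains at least $e^{c_1k}$ points $z$ at mutual distance at least $\omega(k)/4$. Consider the targets $(f^*+z)/|f^*+z|$.

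The profile at $j$ is a norm of the target. For $z$ this norm is at most $|z|\min\{1,R_k/R_j\}$, whereas $\omega(j)\ge\omega(k)\min\{1,R_k/R_j\}$. So each of these targets has profile within a factor $3$ of $\omega$. By (7), any two of them disagree with probability at least $c_2\omega(k)$. Let $\mathcal W$ consist of $\lceil e^{c_3k}\rceil$ of them, where $c_3=\min\{c_1,c_2/4\}$.

1. A classifier with error below $c_2\omega(k)/2$ identifies the target. Given the pool and the learner's randomness, $ck$ binary answers lead to at most $2^{ck}$ outputs. The success probability is therefore at most $2^{ck}/|\mathcal W|\le1/4$ for small $c$.

2. If $k<k_N$, then $N\omega(k)>k$. The probability that some two targets agree on the whole pool is at most $|\mathcal W|^2e^{-c_2k}\le1/4$. Otherwise a correct labeling identifies the target, and the count in part 1 applies.

3. By (7), the label of a random example differs from $\operatorname{sign}f^*(x)$ with probability at most $C\omega(k)\log(1/\omega(k))$. Its conditional entropy given $x$ is thus at most $C\omega(k)\log^2(1/\omega(k))$. The inputs are independent of the target, so the sample carries at most $Cck$ nats of information about it. For small $c$, Fano's inequality completes the proof. ∎
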